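# Price Tomography and the Nonparametric Identification of Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of investor learning are estimated under parametric assumptions on signals that the econometrician never sees. We give conditions under which the law of a single price determines the regime dynamics, the regime valuations and the investor's entire information structure, even when the price does not reveal her beliefs. Time is discrete, regimes are finite in number, the price is linear in beliefs, and dynamics and valuations are nondegenerate. First, we prove identification under two rank conditions, against every economy that has no more regimes and allows nearly conclusive good news. The conditions hold for an explicit open class of Gaussian signals. They also hold for any information structure mixed with one fixed signal, at all but countably many mixing weights. Second, we prove identification among monotone economies with bounded likelihood ratios and no more regimes, under a nonresonance condition. Under the rank conditions, a simulation estimator is consistent with no smoothness restriction on the signals.

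## 1 Introduction

The quality of investor information shapes risk premia, volatility and skewness in equilibrium models of learning (e.g. David, 1997; Veronesi, 2000; Calvet and Fisher, 2007). Calvet and Czellar (2011) show how to take such models to the data. Their state-observation sampling (SOS) filter tracks the beliefs of a Bayesian agent, and their indirect inference estimator measures the precision of her signals. Both procedures start from a parametric description of those signals. The estimator also requires an injective binding function, a property that is assumed and then examined numerically. A prior question is therefore left open: what can prices tell us about the information that investors receive?

There are reasons to expect a discouraging answer. With $d$ regimes, an information structure is a measure on a simplex of dimension $d-1$, while a price is one number per period. When signals are rich and $d\ge3$, even the infinite price history leaves the belief uncertain. In linear Gaussian economies, many signal precisions generate exactly the same price process.

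Existing identification results do not cover this problem. The theory of hidden Markov models requires the signals to be observed (Allman, Matias, and Rhodes, 2009; Gassiat, Cleynen, and Robin, 2016). Hu and Shum (2012) allow richer dynamics, but work with a scalar latent variable and assume that several conditional expectation operators are injective. The closest literature is on inverse filtering. Mattila et al. (2020) recover a finite-alphabet sensor from the agent's full posterior vector, and Krishnamurthy and Rangaswamy (2019) filter beliefs from noisy actions in a parametric model. In static settings, Lu (2016) identifies private information from choices over a rich set of menus, and Libgober (2021) from elicited beliefs.

The present paper shows that one price series can identify the whole economy. The starting point is that the distribution of the next price is a one-dimensional projection of the information structure, taken in a direction set by the current belief. The econometrician thus faces a tomography problem with hidden viewing directions (cf. Basu and Bresler, 2000). She sees only mixtures of projections, and the mixing weights depend on the object to be recovered.

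We first consider economies in which good news can be nearly conclusive. A price close to its maximum then locates the belief, as in identification at infinity (Chamberlain, 1986), but this delivers just one projection. Our main idea is that Bayes' rule supplies the derivative of that projection with respect to the prior, and that the derivative is itself a forecast of future prices. Under two rank conditions, this gain of one derivative can be repeated indefinitely. Theorem 4 concludes that no other economy with nearly conclusive good news and at most $d$ regimes has the same price law. The rank conditions bear on the true economy only. The rival's signals may be discrete or continuous and of any dimension.

We next verify the rank conditions, for almost all regime dynamics and valuations. They hold for an explicit open class of Gaussian signals, which contains independent noisy indicators of the regimes (Theorem 5). They also hold for an arbitrary information structure mixed with one fixed signal, at all but countably many mixing weights (Theorem 6).

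When likelihood ratios are bounded, we give a separate argument for monotone economies, in which there is a best and a worst piece of news. Runs of extreme prices then produce enough known viewing directions. Under a nonresonance condition, the economy is identified among monotone economies with at most $d$ regimes, whatever the distribution of news between the two extremes (Theorem 8).

We do not prove that every information structure is identified. Our observable is a valuation ratio rather than a return, and the multifrequency specification estimated by Calvet and Czellar is not covered by our Gaussian theorem.

Section 2 sets up the economy. Sections 3 and 4 treat unbounded and bounded signals. Section 5 constructs a consistent estimator, and Section 6 concludes. Proofs are in the appendices.

## 2 Learning Economies

Let $\Delta$ be the unit simplex of $\mathbb R^d$, with vertices $e_1,\dots,e_d$. We write $\mathbf 1$ for a vector of ones, $|v|=\mathbf 1\cdot v$, and $\circ$ for the entrywise product.

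### 2.1 Information Structure

**Nature.** The regime $M_t\in\{1,\dots,d\}$, $t\in\mathbb Z$, is a stationary Markov chain. Its transition matrix $A=(a_{ij})$ has strictly positive entries.

**Agent.** The agent observes signals $x_t$ with values in an arbitrary measurable space. Given the path of regimes, the signals are independent, and $x_t$ has density $f_i$ when $M_t=i$. Only the normalized likelihood vector $\ell_t\propto(f_1(x_t),\dots,f_d(x_t))$ matters for her decisions. Following Blackwell (1953), we therefore describe her information by an *experiment*: a measure $\mu$ on $\Delta$ with $\int\ell_i\,\mu(d\ell)=1$ for all $i$. In regime $i$, the vector $\ell_t$ has law $\ell_i\,\mu(d\ell)$.

The belief $\Pi_t$ is the conditional law of $M_t$ given $(x_s)_{s\le t}$. It satisfies
$$\Pi_t=\frac{\ell_t\circ A'\Pi_{t-1}}{|\ell_t\circ A'\Pi_{t-1}|}.\tag{2.1}$$

**Econometrician.** The econometrician observes only
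$$P_t=q\cdot\Pi_t,\tag{2.2}$$
where $q_i$ is the valuation in regime $i$ under full information. The price-dividend ratio in Calvet and Czellar (2011, Section 4) has this form.

An *economy* is a triple $\theta=(A,q,\mu)$. Two economies are *equivalent* if they give the same law to the process $(P_t)$. The true economy has $d\ge3$ regimes and satisfies the following condition, which holds for almost every $(A,q)$.

**Assumption 1 (Dynamics and Valuations).** *The matrix $A$ is invertible, $q_1>\dots>q_d$, and the vectors $\mathbf 1,q,Aq,A^2q,\dots$ span $\mathbb R^d$.*

### 2.2 The Identification Problem

If the agent enters a period with prior $p$, the distribution of the price is summarized by the expected call payoff
$$C(c,p)=\mathbb E[(P-c)_+\mid p]=\int\big[(q-c\mathbf 1)\cdot(\ell\circ p)\big]_+\,\mu(d\ell).\tag{2.3}$$
The integral defines $C$ for all $p\in\mathbb R^d_{++}$. The function $C$ determines $\mu$ (Lemma A1), but the prior $p=A'\Pi_{t-1}$ is hidden.

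Two examples show what can go wrong. If regimes are independent over time, the prior never moves. An agent who sees only the price then generates the same prices as one who sees the full signal. In a linear Gaussian economy with an $n$-dimensional state and known dynamics, the price autocovariances depend on the signals only through $Vq\in\mathbb R^n$, where $V$ is the variance of the filtered state. The signal precision has $n(n+1)/2$ free entries, so it is not identified when $n\ge2$. Chahrour and Jurado (2018) study related equivalences.

## 3 Identification with Unbounded Signals

An economy is *conclusive* if its valuation vector has a unique largest entry, and this entry is the essential supremum of $P_t$. This is a one-sided version of the unbounded beliefs of Smith and Sørensen (2000). Let $\delta_t=q_1-P_t$ denote the gap to the top price.

### 3.1 Rank Conditions and Main Result

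A form of degree $k$ in $(\Pi_t^2,\dots,\Pi_t^d)$ is of order $\delta_t^k$. The first condition says that conditioning on prices does not reduce it by a full order of magnitude after every history.

**Assumption 2 (Past Prices).** *For every $k\ge0$ and every nonzero homogeneous polynomial $f$ of degree $k$, the variable*
$$\delta_0^{-(k+1)}\,\mathbb E\big[f(\Pi_0^2,\dots,\Pi_0^d)\mid P_s,\ s\le0\big]$$
*is not essentially bounded.*

The case $k=0$ states that the economy is conclusive.

Let $\bar p=A'e_1$ be the prior that follows certainty about the top regime, and let $D_i=p_i\,\partial/\partial p_i$. For $\gamma=(\gamma_2,\dots,\gamma_d)\in\mathbb N^{d-1}$, define
$$C_\gamma(c)=D_2^{\gamma_2}\cdots D_d^{\gamma_d}\,C(c,p)\big|_{p=\bar p}.$$
For every $\mu$ this is a well-defined distribution in $c$, because integrating (2.3) against a test function of $c$ gives a smooth function of $p$. The second condition says that different perturbations of the prior have different effects on the next price.

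**Assumption 3 (Next Price).** *If a finite sum $\sum_\gamma Q_\gamma(c)C_\gamma(c)$ with polynomial coefficients vanishes, then every $Q_\gamma$ is zero.*

These conditions play the role of completeness in nonparametric instrumental variables (Newey and Powell, 2003). We verify them from primitives below.

**Theorem 4 (Identification).** *Let $\theta=(A,q,\mu)$ satisfy Assumptions 1–3. Every conclusive economy that has at most $d$ regimes and is equivalent to $\theta$ coincides with $\theta$, up to a relabeling of the regimes. In particular, no experiment $\tilde\mu\ne\mu$ makes $(A,q,\tilde\mu)$ equivalent to $\theta$.*

Some bound on the number of regimes is needed, since a regime can always be split into copies. Within the stated class, the theorem identifies the conditional law of $(M_t,\Pi_t)$ given prices, which is the target of the SOS filter. It also identifies the value of the agent's signals in any decision problem.

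### 3.2 Gaussian Signals

Suppose that $x_t\sim\mathcal N(m_i,I)$ in regime $i$, and that the means $m_1,\dots,m_d$ are affinely independent. We call the resulting experiment *Gaussian*. Its matrix
$$\Sigma=\big((m_j-m_1)\cdot(m_k-m_1)\big)_{2\le j,k\le d}$$
is positive definite. We also define
$$r_{ji}=\frac{a_{ji}-a_{1i}}{a_{1i}\,(q_1-q_j)},\qquad 2\le j\le d,\quad 1\le i\le d.$$

**Theorem 5 (Gaussian Signals).** *Suppose that Assumption 1 holds and that the numbers $r_{ji}$ are distinct and nonzero. Every Gaussian experiment for which $\Sigma^{-1}\mathbf 1$ has strictly positive entries satisfies Assumptions 2 and 3. The conclusion of Theorem 4 therefore applies to it.*

The condition on the $r_{ji}$ holds for almost every $(A,q)$. The condition on $\Sigma$ says that the perpendicular from $m_1$ meets the opposite face of the simplex of means in its interior.

As an example, let the agent observe $\mathbb 1\{M_t=i\}+\sigma_iz_{i,t}$ for each $i$, with independent standard normal errors. Then $\Sigma^{-1}\mathbf 1$ is a positive multiple of $(\sigma_2^2,\dots,\sigma_d^2)$, so the condition holds at all positive noise levels.

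In these economies $\Pi_t$ has a density on $\Delta$ given past signals. It is thus not a function of the price history, although the mechanism that generates it is identified.

### 3.3 General Signals

The mixture $(1-\eta)\mu_0+\eta\mu_1$ describes an agent who receives a signal from $\mu_1$ with probability $\eta$, a signal from $\mu_0$ otherwise, and knows which source she is hearing from.

**Theorem 6 (General Signals).** *Let $(A,q)$ satisfy Assumption 1.*

*(a) There is an experiment $\mu_*$ with a positive density that has the following property. For every experiment $\mu_0$, the mixture $(1-\eta)\mu_0+\eta\mu_*$ satisfies Assumptions 2 and 3 for all but countably many $\eta\in(0,1]$.*

*(b) Suppose also that the $r_{ji}$ are distinct and nonzero, and that $e_1$ is not in the support of $\mu_0$. The same conclusion then holds when $\mu_*$ is any Gaussian experiment covered by Theorem 5.*

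Part (a) shows that identification is typical, in the spirit of the prevalence notion of Anderson and Zame (2001). The segments ending at $\mu_*$ cover the set of all experiments, and each contains at most countably many exceptions.

## 4 Identification with Bounded Signals

For positive vectors, write $v\succeq w$ if $v_i/w_i$ is nonincreasing in $i$. This is the good-news order of Milgrom (1981). We call an economy *monotone* if:

- its valuations are strictly decreasing;
- all $2\times2$ minors of $A$ are nonnegative;
- the support of $\mu$ lies in the interior of $\Delta$ and contains points $\ell^+$ and $\ell^-$ such that $\ell^+\succeq\ell\succeq\ell^-$ throughout the support.

An example is an agent who receives finitely many conditionally independent signals, each with logistic noise and with means ordered like $q$. The definition places no further restriction on the distribution of news between $\ell^-$ and $\ell^+$.

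Let $B=\operatorname{diag}(\ell^+)A'$. We denote its Perron eigenvalue by $\lambda_1$, its Perron eigenvector by $\pi^+\in\Delta$, and its other eigenvalues by $\lambda_2,\dots,\lambda_d$.

**Assumption 7 (Nonresonance).**

*(a) The products $\prod_{j\ge2}(\lambda_j/\lambda_1)^{\gamma_j}$, $\gamma\in\mathbb N^{d-1}$, are all distinct.*

*(b) The vector $\ell^-\circ A'\pi^+$ has a nonzero coordinate on every eigenvector of $B$.*

*(c) The entries of $\ell^+$ are distinct.*

Part (a) implies that the eigenvalues are distinct and nonzero. For given $\ell^+\ne\ell^-$, parts (a) and (b) hold for almost every $A$ (Appendix C).

**Theorem 8 (Bounded Signals).** *Let $\theta$ be a monotone economy that satisfies Assumptions 1 and 7. Every monotone economy that has at most $d$ regimes and is equivalent to $\theta$ coincides with $\theta$.*

The extreme signals $\ell^\pm$ need not be known, and Assumptions 2 and 3 are not required.

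## 5 Nonparametric Estimation

Fix $d$ and $\varepsilon>0$. Let $\Theta$ be the set of economies with $a_{ij}\ge\varepsilon$, $|q_i|\le1/\varepsilon$, $q_1-\varepsilon\ge q_2\ge\dots\ge q_d$, and an arbitrary experiment. This set is compact when experiments carry the weak topology. Choose increasing sets $\Theta_T\subset\Theta$ with at most $T$ elements and dense union.

Let $h_1,h_2,\dots$ be continuous functions bounded by one, where $h_j$ depends on at most $j$ consecutive prices. We require their expectations to determine the law of a stationary process. Sines and cosines of rational linear combinations of prices will do. With $J=\lceil\ln T\rceil$, we use a sieve version of the simulated method of moments (cf. Forneron, 2023).

> **Step 1 (Data).** For $j\le J$, compute the sample mean $\hat h_j$ of $h_j$ from $P_1,\dots,P_T$.
>
> **Step 2 (Simulation).** For each $\theta\in\Theta_T$, simulate $T$ independent paths of length $2J$, starting from a uniform regime and a uniform belief. Discard the first $J$ dates, and let $\hat h_j(\theta)$ be the mean of $h_j$ across paths.
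>
> **Step 3 (Matching).** Choose $\hat\theta_T\in\Theta_T$ to minimize
> $$\sum_{j\le J}2^{-j}\big|\hat h_j-\hat h_j(\theta)\big|+\Big|q_1-\max_{t\le T}P_t\Big|.$$

**Proposition 9 (Consistency).** *If the true economy $\theta^*$ belongs to $\Theta$ and satisfies Assumptions 1–3, then $\hat\theta_T\to\theta^*$ almost surely.*

## 6 Conclusion

We have given conditions under which a single price identifies a discrete-time learning economy, including the full distribution of the investor's news. Under these conditions, the signal specification that a belief filter takes as an input can be learned from prices. The argument uses the nonlinearity of Bayes' rule, and the conclusion fails in linear Gaussian economies.

Several questions remain. Our proofs rely on extreme prices and analytic continuation, so they give no convergence rate and suggest that recovery of the full experiment is ill-posed. It would be useful to know which summaries of information quality can be estimated precisely. We also leave open whether Assumptions 2 and 3 can be dispensed with, and whether returns can replace valuation ratios.

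## A Identification with Unbounded Signals (Section 3.1)

### A.1 Preliminary Results

We extend each function on $\Delta$ to the nonnegative cone by homogeneity of degree one. Define
$$\mathcal SF(p)=\int F(\ell\circ p)\,\mu(d\ell),\qquad \mathcal TF(\pi)=\mathcal SF(A'\pi).$$
By (2.1), $\mathcal TF(\Pi_t)=\mathbb E[F(\Pi_{t+1})\mid x_s,\ s\le t]$. If $F$ is smooth on the closed simplex, then $\mathcal SF$ is smooth on $\mathbb R^d_{++}$, and $\mathcal TF$ is smooth near $\Delta$. The operator $\mathcal T$ maps the linear function $a\cdot v$ to $(Aa)\cdot v$.

For a function $\varphi$ of the price, let $g_\varphi(v)=|v|\varphi(P)$, where $P=q\cdot v/|v|$. If $\varphi$ is a polynomial, $\mathcal Sg_\varphi$ extends holomorphically to $\{\operatorname{Re}p>0\}$. If $\varphi$ is smooth, differentiation under the integral gives
$$D_i\,\mathcal Sg_\varphi=\mathcal S\Big(v_i\big[\varphi(P)+(q_i-P)\varphi'(P)\big]\Big).\tag{A.1}$$
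Tildes denote the corresponding objects in a second economy.

The first lemma is a form of the uniqueness theorem for the Radon transform on an orthant (Henkin and Shananin, 1990).

**Lemma A1.** *Let two economies share valuations $q_1>\dots>q_d$. If $\mathcal Sg_\varphi=\tilde{\mathcal S}g_\varphi$ on $\mathbb R^d_{++}$ for every polynomial $\varphi$, then $\mu=\tilde\mu$.*

**Proof.** By polynomial approximation, the two call functions (2.3) agree. Let $\Delta_i=\{\ell\in\Delta:\ell_j=0\text{ for }j<i\}$. Suppose that $\mu=\tilde\mu$ outside $\Delta_i$ for some $i<d$, which is trivially true when $i=1$. Taking $c\in(q_{i+1},q_i)$ and varying $p$, we obtain
$$\int_{\Delta_i}\Big(\kappa\ell_i-\sum_{j>i}b_j\ell_j\Big)_+d(\mu-\tilde\mu)=0\qquad\text{for all }\kappa>0,\ b_j>0.$$
Put $o=(\ell_j/\ell_i)_{j>i}$. Varying $\kappa$ shows that $b\cdot o$ has the same distribution under $\ell_i\mu$ and $\ell_i\tilde\mu$ on $\Delta_i\setminus\Delta_{i+1}$. The two Laplace transforms of $o$ agree, so $\mu=\tilde\mu$ outside $\Delta_{i+1}$. Finally, $\Delta_d$ is a single point and both measures have mass $d$. *Q.E.D.*

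Now consider two equivalent economies. We call $(F,\tilde F)$ a *matched pair* if $F$ and $\tilde F$ are continuous on the respective simplices and
$$\mathbb E[F(\Pi_0)\mid P_s,\ s\le0]=\tilde{\mathbb E}[\tilde F(\tilde\Pi_0)\mid P_s,\ s\le0]$$
almost surely under the common price law.

Matched pairs form a vector space that contains the pair of constants $(1,1)$. This space is closed under multiplication by a continuous function of the price. By stationarity and iterated expectations, it is also closed under $(\mathcal T,\tilde{\mathcal T})$. In particular, it contains the linear pairs whose coefficients lie in
$$\mathcal L=\operatorname{span}\big\{(\mathbf 1,\mathbf 1),\ (A^kq,\tilde A^k\tilde q):k\ge0\big\}.\tag{A.2}$$

A smooth function *vanishes to order $k$* at a point if all its derivatives of order less than $k$ vanish there.

**Lemma A2.** *Let $\theta$ satisfy Assumptions 1 and 2. Let $\tilde\theta$ be conclusive and equivalent to $\theta$, with its top regime labeled 1. If $(F,\tilde F)$ is a smooth matched pair and $\tilde F$ vanishes to order $k$ at its top vertex, then $F$ vanishes to order $k$ at $e_1$.*

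**Proof.** Both economies are conclusive, so $\tilde q_1=q_1$. In each economy, the distance from the belief to the top vertex is at most a constant times $\delta_0$. Hence $\tilde F(\tilde\Pi_0)=O(\delta_0^k)$, and therefore $\mathbb E[F(\Pi_0)\mid P_s,s\le0]=O(\delta_0^k)$, with nonrandom constants.

Suppose that the lowest nonzero Taylor form $f$ of $F$, in the coordinates $(\pi_2,\dots,\pi_d)$, has degree $j<k$. Then $F=f+O(\delta_0^{j+1})$, so the conditional expectation of $f$ is $O(\delta_0^{j+1})$. This contradicts Assumption 2. *Q.E.D.*

### A.2 Proof of Theorem 4

Let $\tilde\theta$ have $\tilde d\le d$ regimes, labeled as in Lemma A2.

**Step 1: Linear functions.** By Assumption 1, $\mathcal L$ projects onto $\mathbb R^d$ in its first coordinate. By Lemma A2, $(a,0)\in\mathcal L$ implies $a=0$. Thus $d\le\dim\mathcal L\le\tilde d$. It follows that $\tilde d=d$ and that $\mathcal L=\{(a,Ua)\}$ for an invertible matrix $U$. By (A.2),
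$$U\mathbf 1=\mathbf 1,\qquad Uq=\tilde q,\qquad UA=\tilde AU.$$
Take a smooth matched pair and subtract first a constant pair, then a linear pair. Lemma A2 with $k=1$ and $k=2$ gives
$$\tilde F(e_1)=F(e_1),\qquad\nabla\tilde F(e_1)=U\,\nabla F(e_1).\tag{A.3}$$

**Step 2: The regimes.** Let $K_i(c)=\mathbb P(P_1>c,\ M_1=i\mid\Pi_0=e_1)$ and $\Lambda(c)=\operatorname{diag}\big((q_i-c)/\bar p_i\big)$. For a test function $\chi$, put $\varphi(P)=\int\chi(c)(P-c)_+\,dc$. Identity (A.1) then reads
$$D_iC(c,\bar p)=(q_i-c)K_i(c)\tag{A.4}$$
as distributions in $c$. Since $D_1C=C-\sum_{j\ge2}D_jC$, Assumption 3 implies that the $d$ distributions in (A.4) are linearly independent over polynomials in $c$. Multiplying any relation by $\prod_i(q_i-c)$, we see that the same holds for $K_1,\dots,K_d$.

Apply the first equality of (A.3) to the matched pair $\big(\mathcal T[\varphi'(P)\,a\cdot v],\ \tilde{\mathcal T}[\varphi'(P)\,Ua\cdot v]\big)$. This gives $K(c)=U'\tilde K(c)$ for almost every $c$.

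Next apply the second equality to $(\mathcal Tg_\varphi,\tilde{\mathcal T}\tilde g_\varphi)$. By (A.4), the gradient of $\mathcal Tg_\varphi$ at $e_1$ is $A\int\chi\Lambda K\,dc$. We obtain $\tilde A\tilde\Lambda\tilde K=UA\Lambda K=\tilde AU\Lambda K$. Because $\tilde A$ is invertible,
$$\big[\tilde\Lambda(c)(U')^{-1}-U\Lambda(c)\big]K(c)=0\quad\text{for almost every }c.$$
The matrix in brackets is affine in $c$, so it must vanish. Comparing coefficients yields
$$U\operatorname{diag}(1/\bar p_i)\,U'=\operatorname{diag}(1/\tilde{\bar p}_i),\qquad U\operatorname{diag}(q_i/\bar p_i)\,U'=\operatorname{diag}(\tilde q_i/\tilde{\bar p}_i).$$
Multiplying the second identity by the inverse of the first gives $U\operatorname{diag}(q)U^{-1}=\operatorname{diag}(\tilde q)$. The $q_i$ are distinct and $U\mathbf 1=\mathbf 1$, so $U$ is a permutation matrix. After relabeling, $U=I$, $\tilde A=A$ and $\tilde q=q$.

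**Step 3: The experiment.** We show by induction on $k$ that $F-\tilde F$ vanishes to order $k$ at $e_1$ for every smooth matched pair. The case $k=1$ is (A.3). Assume that the claim holds for $k$.

For smooth $\varphi$, the function $v_i[\varphi(P)+(q_i-P)\varphi'(P)]$ is matched with itself. Its images under $\mathcal T$ and $\tilde{\mathcal T}$ are therefore matched. By (A.1), the induction hypothesis and the invertibility of $A$, each $D_i(\mathcal Sg_\varphi-\tilde{\mathcal S}g_\varphi)$ vanishes to order $k$ at $\bar p$. The difference itself vanishes at $\bar p$, and $\bar p$ is strictly positive. Hence
$$\mathcal Tg_\varphi-\tilde{\mathcal T}g_\varphi\ \text{ vanishes to order }k+1\text{ at }e_1.\tag{A.5}$$

Now let $(F,\tilde F)$ be any smooth matched pair. The distributions $C_\gamma$ with $|\gamma|\le k$ are linearly independent. By choosing $\chi$, we can thus give arbitrary values to the numbers $D^\gamma\mathcal Sg_\varphi(\bar p)$, $|\gamma|\le k$. For a homogeneous function, these numbers are coordinates for its Taylor expansion of degree $k$.

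We may therefore choose $\varphi$ so that $\mathcal Tg_\varphi-\tilde F$ vanishes to order $k+1$. By (A.5), so does $\tilde{\mathcal T}g_\varphi-\tilde F$. By Lemma A2, so does $\mathcal Tg_\varphi-F$. Subtracting, $F-\tilde F$ vanishes to order $k+1$, which completes the induction.

For polynomial $\varphi$, the analytic function $\mathcal Sg_\varphi-\tilde{\mathcal S}g_\varphi$ thus vanishes to every order at $\bar p$. It is identically zero, and Lemma A1 gives $\mu=\tilde\mu$.

For the last statement of the theorem, an equivalent economy with the same $q$ is automatically conclusive, and only the trivial relabeling preserves $q$. *Q.E.D.*

## B The Rank Conditions (Sections 3.2 and 3.3)

In this appendix, vectors in $\mathbb R^{d-1}$ are indexed by $2,\dots,d$, and logarithms and exponentials act entrywise. Let $n_\Sigma$ be the $\mathcal N(0,\Sigma)$ density, and let $\xi_j(p)=\ln(p_j/p_1)-\Sigma_{jj}/2$. For a Gaussian experiment, the log posterior odds have law $\mathcal N(\xi(p),\Sigma)$ in regime 1. Consequently,
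$$\mathcal SF(p)=p_1\int F(1,e^z)\,n_\Sigma(z-\xi(p))\,dz.\tag{B.1}$$

### B.1 The Next Price

**Lemma B1.** *If $q_1>\dots>q_d$, every Gaussian experiment satisfies Assumption 3.*

**Proof.** For $c\in(q_2,q_1)$, equation (B.1) gives $C(c,p)=p_1(q_1-c)\,H(\xi(p)+\alpha(c))$, where
$$\alpha_j(c)=\ln\frac{c-q_j}{q_1-c},\qquad H(y)=\int\Big(1-\sum_je^{z_j}\Big)_+n_\Sigma(z-y)\,dz.$$
The function $H$ is entire. A nontrivial relation among the $C_\gamma$ would give a nonzero polynomial $Q$ such that $[Q(c,\partial)H](\xi(\bar p)+\alpha(c))=0$ on this interval.

We continue this identity analytically along a loop that winds $n_j$ times around each $q_j$, $j\ge2$, and does not wind around $q_1$. Fix $c$ such that $Q_c=Q(c,\cdot)\ne0$, and let $y=\xi(\bar p)+\alpha(c)$. We obtain
$$[Q_c(\partial)H](y+2\pi\mathrm i\,n)=0\qquad\text{for all }n\in\mathbb Z^{d-1}.\tag{B.2}$$

By Dirichlet's integral, for $\operatorname{Re}s>0$,
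$$\int H(y)e^{s\cdot y}dy=G(s)\,e^{s'\Sigma s/2},\qquad G(s)=\frac{\prod_j\Gamma(s_j)}{\Gamma(2+\sum_js_j)}.$$
Fourier inversion gives, for all complex $y$,
$$Q_c(\partial)H(y)=(2\pi)^{1-d}\int Q_c(-s)\,G(s)\,e^{s'\Sigma s/2-s\cdot y}\,dv,\qquad s=\mathbf 1+\mathrm iv.$$
Choose $n$ such that $b=2\pi\Sigma^{-1}n$ has positive entries. Apply (B.2) to $Rn$, where $R$ is a positive integer, and translate $v$ by $Rb$. The cross terms in the exponent cancel, leaving
$$\int Q_c(-s-\mathrm iRb)\,\frac{G(s+\mathrm iRb)}{G(\mathbf 1+\mathrm iRb)}\,e^{s'\Sigma s/2-s\cdot y}\,dv=0.\tag{B.3}$$

By Stirling's formula, the ratio in (B.3) tends to $\prod_j(b_j/|b|)^{\mathrm iv_j}$ as $R\to\infty$. For fixed $\sigma>0$, the derivative of $a\mapsto\ln|\Gamma(\sigma+\mathrm ia)|$ equals $-\sum_{k\ge0}a/[(\sigma+k)^2+a^2]$, which is bounded. The ratio is therefore at most $e^{\text{const}\|v\|}$ in modulus, uniformly in $R$.

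Let $Q^{\rm top}$ be the leading form of $Q_c$. We divide (B.3) by $R^{\deg Q_c}$ and use dominated convergence:
$$Q^{\rm top}(-\mathrm ib)\int\prod_j(b_j/|b|)^{\mathrm iv_j}\,e^{s'\Sigma s/2-s\cdot y}\,dv=0.$$
The integral is Gaussian and hence nonzero. The admissible directions $b$ are dense in the positive orthant, so $Q^{\rm top}=0$, a contradiction. *Q.E.D.*

### B.2 Past Prices

Let $w_j=q_1-q_j$. We describe a belief $\Pi$ with a small gap $\delta$ by the coordinates
$$L=\ln(1/\delta),\qquad u_j=w_j\Pi^j/\delta .$$
The direction $u$ ranges over the unit simplex of $\mathbb R^{d-1}$. A form $f$ of degree $k$ equals $\delta^k\hat f(u)$, where the polynomial $\hat f$ is nonzero on that simplex whenever $f\ne0$.

**Lemma B2.** *Let $(A,q)$ and a Gaussian experiment $\mu_G$ satisfy the hypotheses of Theorem 5. Let $\eta\in(0,1]$, and suppose that $e_1$ is not in the support of $\mu_0$. Then $(1-\eta)\mu_0+\eta\mu_G$ satisfies Assumption 2.*

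**Proof.** Let $\beta=\Sigma^{-1}\mathbf 1$ and $u^*=\beta/|\beta|$. Fix a nonzero form $f$.

*Step 1: The law of the belief near the top.* Condition on $\Pi_0=\pi$ and let $p=A'\pi$. For large $L$, only the Gaussian component contributes to the law of the next belief $\Pi$. By (B.1), the density of $(L,u)$ is
$$\frac{\eta\,p_1\,n_\Sigma(z-\xi(p))}{(\Pi^1)^2\prod_ju_j},\qquad z=\ln u-\ln w-(L+\ln\Pi^1)\mathbf 1,$$
where $\Pi^1=1-O(e^{-L})$. Define
$$\zeta(\pi)=\sum_j\beta_j\ln\frac{p_j}{p_1},\qquad\tau(\pi)=\Sigma^{-1}\big(\xi(p)+\ln w\big),\qquad b(u)=\frac{e^{-(\ln u)'\Sigma^{-1}\ln u/2}}{\prod_ju_j}.$$
Expanding the square, we write the density as
$$\kappa(L)\,\omega(\pi)\,e^{-L\zeta(\pi)}\;b(u)\,e^{\tau(\pi)\cdot(\ln u-\ln u^*)}\,e^{L\beta\cdot\ln u}\,e^{\epsilon}.$$
Here $\kappa(L)>0$, the function $\omega$ is continuous and positive on $\Delta$, and $|\epsilon|\le\text{const}\cdot e^{-L}(L+\|\ln u\|)$. The function $b$ vanishes faster than any power at the boundary. The factor $e^\epsilon$ therefore contributes only an exponentially small error to the expansion below.

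The function $\beta\cdot\ln u$ has a unique, nondegenerate, interior maximum at $u^*$. Laplace's method shows that, for every $N$ and uniformly in $\pi$, the integral of $\hat f$ against the density equals
$$\kappa_1(L)\,\omega(\pi)\,e^{-L\zeta(\pi)}\Big[\sum_{m\le N}L^{-m}c_m(\tau(\pi))+O(L^{-N-1})\Big].\tag{B.4}$$
The factor $\kappa_1(L)>0$ does not depend on $f$, and
$$c_m(\tau)=\mathcal D_m\big[\hat f\,b\,e^{\tau\cdot(\ln u-\ln u^*)}\big](u^*).$$
Here $\mathcal D_m$ is a differential operator of order $2m$. Its value at $u^*$ on a form $h(u-u^*)$ of degree $2m$ is $\mathbb E\,h(Z)$, where $Z$ is a nondegenerate centered Gaussian vector in the tangent space of the simplex. Each $c_m$ is a polynomial in $\tau$.

These polynomials are not all zero. Let $\hat f_j$, of degree $j$, be the lowest nonzero Taylor form of $\hat f$ at $u^*$. The part of $c_j(\tau)$ of degree $j$ is
$$\frac{b(u^*)}{j!}\,\mathbb E\Big[\hat f_j(Z)\Big(\sum_i\tau_iZ_i/u_i^*\Big)^j\Big].$$
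The $j$th powers of linear forms span all forms of degree $j$, including $\hat f_j$. The expression thus cannot vanish for all $\tau$. Let $m$ be the first index with $c_m\not\equiv0$.

*Step 2: Extreme news locates the previous belief.* Suppose that Assumption 2 fails for $f$. We condition on $P_1$ and on the event $\delta_0\in I$, where $I\subset(0,w_2)$ is a compact interval of positive length. Using (B.4) for $\hat f$ and for the constant 1, we find that
$$\int c_m(\tau(\pi))\,\nu_L(d\pi)\to0\tag{B.5}$$
as $L\to\infty$ outside a null set. The probability $\nu_L$ is proportional to $\omega e^{-L\zeta}$ times the stationary law of beliefs, restricted to the slab $\{\delta\in I\}$. The stationary law has full support, so $\nu_L$ concentrates on the minimizers of $\zeta$ over the slab.

The map from $\pi$ to the odds $(p_j/p_1)_j$ is injective and sends segments to segments. Since $\beta>0$, $\zeta$ is strictly concave in these odds. Its minimizers are therefore vertices of the slab. These are the points $\pi^j(\delta)=e_1+(\delta/w_j)(e_j-e_1)$, with $\delta$ an endpoint of $I$. At such a point $p_i=a_{1i}(1+\delta r_{ji})$, so
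$$\zeta(\pi^j(\delta))=\zeta(e_1)+\sum_{i\ge2}\beta_i\ln\frac{1+\delta r_{ji}}{1+\delta r_{j1}}.$$

These analytic functions of $\delta$ are nonconstant and pairwise distinct, because their derivatives have different poles. On some open interval, one of them, say the $j$th, is strictly monotone and strictly below the others. For $I$ inside this interval the minimizer is unique. Varying $I$ in (B.5) gives $c_m(\tau(\pi^j(\delta)))=0$ on an interval of values of $\delta$.

*Step 3: Analytic continuation.* The vector $\tau(\pi^j(\delta))$ is an invertible affine function of $\big(\ln(1+\delta r_{ji})-\ln(1+\delta r_{j1})\big)_{i\ge2}$. We continue the identity of Step 2 around the distinct points $-1/r_{ji}$, $i\ge2$. In these coordinates, the polynomial $c_m$ then vanishes on a translate of $(2\pi\mathrm i\,\mathbb Z)^{d-1}$. Hence $c_m\equiv0$, a contradiction. *Q.E.D.*

Theorem 5 follows from Lemma B1 and from Lemma B2 with $\eta=1$.

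### B.3 Proof of Theorem 6

Suppose that $\mu_1$ satisfies Assumption 3, and let $\mu_0$ be any experiment. For a finite family of distributions $c^kC_\gamma$, choose test functions whose matrix of pairings with the family is nonsingular under $\mu_1$. Under $(1-\eta)\mu_0+\eta\mu_1$, the determinant is a nonzero polynomial in $\eta$. There are countably many such families, so Assumption 3 fails for at most countably many $\eta$. Together with Lemmas B1 and B2, this proves (b).

For (a), list the monomials in $u$ as $\phi_1,\phi_2,\dots$ and let
$$\rho(L,u)=2+\sum_{m\ge1}2^{-m}\phi_m(u)\cos(2\pi mL).$$
A polynomial that is orthogonal to $\rho(L,\cdot)$ for all $L$ is orthogonal to every monomial, and so vanishes on the simplex.

Choose an absolutely continuous probability $\nu$ on $\Delta$ with mean $\bar p$, whose density in the coordinates $(L,u)$ is a positive multiple of $L^{-2}\rho(L,u)$ for large $L$. This is possible because $\bar p$ is interior. The signal with law $(\pi_i/\bar p_i)\nu(d\pi)$ in regime $i$ produces the posterior law $\nu$ from the prior $\bar p$. Let $\mu_*$ be a strict mixture of this experiment with a Gaussian one. By Lemma B1 and the first paragraph, we can choose the weight so that $\mu_*$ satisfies Assumption 3.

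It remains to check Assumption 2 for $(1-\eta)\mu_0+\eta\mu_*$. Fix $k$ and a basis $f_1,\dots,f_N$ of the forms of degree $k$. Choose continuous, compactly supported $\psi_1,\dots,\psi_N$ such that the matrix $W=\big(\iint\psi_a\hat f_b\,\rho\,du\,dL\big)_{a,b}$ is nonsingular. For integers $n$, define
$$W_n(\eta)_{ab}=\mathbb E\big[\psi_a(L_1-n)\,\hat f_b(u_1)\mid\Pi_0=e_1\big],$$
where $(L_1,u_1)$ are the coordinates of $\Pi_1$. These matrices are uniformly bounded and affine in $\eta$. The Gaussian tail is negligible, so $n^2W_n(1)$ tends to a positive multiple of $W$. Thus $|\det W_n(1)|$ is of exact order $n^{-2N}$.

Suppose that Assumption 2 fails at some $\eta>0$ for the form $\sum_by_bf_b\ne0$. We condition on $\delta_0<\epsilon$, which has positive probability, and let $\epsilon\to0$. This gives $W_n(\eta)y=O(e^{-n})$, and hence $\det W_n(\eta)=O(e^{-n})$.

The determinant is a polynomial of degree at most $N$ in $\eta$. If the bound held at $N+1$ values of $\eta$, Lagrange interpolation would extend it to $\eta=1$, which is impossible. Each degree $k$ therefore excludes finitely many $\eta$. *Q.E.D.*

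## C Identification with Bounded Signals (Section 4)

### C.1 A Preliminary Result

Let $\Phi_\pm(\pi)$ be the belief that follows $\pi$ after the signal $\ell^\pm$, and let $\pi_n=\Phi_+^n(\Phi_-(\pi^+))$.

**Lemma C1.** *Under Assumption 7, a homogeneous real-analytic function $F$ on $\mathbb R^d_{++}$ that vanishes at every $\pi_n$ is identically zero.*

**Proof.** By part (b) of the assumption, $\pi_0=v_1+\dots+v_d$, where the $v_j$ are eigenvectors of $B$ that form a basis, and $v_1$ is positive. Let $\rho_j=\lambda_j/\lambda_1$, so that $0<|\rho_j|<1$ for $j\ge2$. The vector $\pi_n$ is proportional to $v_1+\sum_{j\ge2}\rho_j^nv_j$.

Write $F(v_1+\sum_{j\ge2}z_jv_j)=\sum_\gamma b_\gamma z^\gamma$ for small complex $z$. For some $n_0$ and all $n\ge n_0$, we have $\sum_\gamma b_\gamma(\rho^\gamma)^n=0$, with absolute convergence. The meromorphic function
$$y\mapsto\sum_\gamma\frac{b_\gamma(\rho^\gamma)^{n_0}}{1-y\rho^\gamma}$$
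therefore vanishes near zero, and hence everywhere. The points $1/\rho^\gamma$ are distinct by part (a), so every $b_\gamma$ is zero. *Q.E.D.*

### C.2 Proof of Theorem 8

**Step 1: Extreme prices locate beliefs in both economies.** Call two probability laws $\nu,\tilde\nu$ on beliefs *linked* if $\nu(F)=\tilde\nu(\tilde F)$ for every matched pair. Two beliefs are linked if their point masses are. The stationary laws are linked. If two beliefs are linked, so are the laws of the next beliefs.

Linked laws give the same distribution to the price. If the price has a unique maximizer on each support, the two maximizers are linked. To see this, multiply a matched pair by nonnegative functions of the price that concentrate at its maximum, and normalize. The same argument applies to minimizers.

Multiplication by $A'$ preserves $\succeq$, by the Cauchy–Binet formula (Karlin, 1968). The update (2.1) is thus increasing in both the belief and the signal, and the price is strictly increasing in the belief. It follows that $\Phi_+(\pi)$ and $\Phi_-(\pi)$ are the unique maximizer and minimizer of the price among the possible successors of $\pi$.

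Moreover, $\Pi_0\preceq\Phi_+^n(\Pi_{-n})$, and the right side tends uniformly to $\pi^+$. Long runs of signals near $\ell^+$ have positive probability. Hence $\pi^+$ is the unique maximizer of the price on the support of the stationary law.

These facts hold in both economies, so $\pi_n$ and $\tilde\pi_n$ are linked for every $n$.

**Step 2: The regimes.** By (A.2) and Assumption 1, there is a matrix $V$ such that $\pi_n=V\tilde\pi_n$ for all $n$. By Lemma C1, the $\pi_n$ span $\mathbb R^d$. Hence $\tilde d=d$, $V$ is invertible, and $\mathcal L=\{(a,V'a)\}$. This gives
$$V'\mathbf 1=\mathbf 1,\qquad V'q=\tilde q,\qquad V\tilde A'=A'V.$$

The vectors $V\tilde BV^{-1}\pi_n$ and $B\pi_n$ are both proportional to $\pi_{n+1}$. Applying Lemma C1 to the $2\times2$ minors, we see that $V\tilde BV^{-1}v$ and $Bv$ are parallel for all $v$. Since $B$ is invertible, $V\tilde BV^{-1}=\kappa B$ for some $\kappa\ne0$. Cancelling $A'$ yields
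$$V\operatorname{diag}(\tilde\ell^+)V^{-1}=\kappa\operatorname{diag}(\ell^+).$$
The entries of $\ell^+$ are distinct and $V'\mathbf 1=\mathbf 1$, so $V$ is a permutation matrix. Both valuation vectors are decreasing, so $V=I$, $\tilde A=A$ and $\tilde q=q$.

**Step 3: The experiment.** For polynomial $\varphi$, the analytic function $\mathcal Tg_\varphi-\tilde{\mathcal T}g_\varphi$ vanishes at every $\pi_n$, and is zero by Lemma C1. Thus $\mathcal Sg_\varphi=\tilde{\mathcal S}g_\varphi$ on the open set $A'\mathbb R^d_{++}$, and by analyticity on $\mathbb R^d_{++}$. Lemma A1 gives $\mu=\tilde\mu$. *Q.E.D.*

### C.3 Genericity of Assumption 7

Let $R=\operatorname{diag}(\ell_i^-/\ell_i^+)$, so that $\ell^-\circ A'\pi^+=\lambda_1R\pi^+$. Parts (a) and (b) hold for a positive matrix $B$ if its eigenvalues are nonzero and multiplicatively independent, and if $R$ has no zero entry in an eigenbasis of $B$. Since $R$ is not scalar, each of these countably many requirements fails only on a proper algebraic set.

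Parts (a) and (b) are also invariant under $B\mapsto\kappa DBD^{-1}$, for $\kappa>0$ and positive diagonal $D$. By the Perron–Frobenius theorem, the map
$$(\kappa,D,A)\mapsto\kappa D\operatorname{diag}(\ell^+)A'D^{-1},\qquad D_{11}=1,$$
is a diffeomorphism onto the positive matrices. Fubini's theorem shows that (a) and (b) hold for almost every $A$.

## D Proof of Proposition 9

Couple a simulated path with a stationary one, so that the regimes meet at a geometrically bounded time and the signals agree afterwards. The update (2.1) contracts Hilbert's projective metric by a factor below one that depends only on $\varepsilon$ (Birkhoff, 1957). For each $j$, the expectation of $\hat h_j(\theta)$ therefore converges to $\mathbb E_\theta h_j$ uniformly on $\Theta$.

Each of these finite-horizon expectations is the integral of a jointly continuous function against a product of copies of $\mu$, and so is continuous in $\theta$. The limit $\mathbb E_\theta h_j$ is thus continuous as well.

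By Hoeffding's inequality and the Borel–Cantelli lemma, the simulation errors vanish almost surely, uniformly over $\theta\in\Theta_T$ and $j\le J$. By the ergodic theorem, $\hat h_j\to\mathbb E_{\theta^*}h_j$ and $\max_{t\le T}P_t\to q_1^*$. The criterion is therefore uniformly close, over $\Theta_T$, to the continuous function
$$\sum_j2^{-j}\big|\mathbb E_{\theta^*}h_j-\mathbb E_\theta h_j\big|+|q_1-q_1^*|.$$

A zero of this function is a conclusive economy equivalent to $\theta^*$. By Theorem 4 and the ordering of valuations in $\Theta$, it equals $\theta^*$. Since $\Theta$ is compact and $\bigcup_T\Theta_T$ is dense, every limit point of $\hat\theta_T$ is such a zero. *Q.E.D.*

## References

Allman, E., C. Matias, and J. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Anderson, R., and W. Zame (2001). Genericity with infinitely many parameters. *Advances in Theoretical Economics* 1.

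Basu, S., and Y. Bresler (2000). Uniqueness of tomography with unknown view angles. *IEEE Transactions on Image Processing* 9.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* 85.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.

Calvet, L., and V. Czellar (2011). State-observation sampling and the econometrics of learning models. arXiv:1105.4519.

Calvet, L., and A. Fisher (2007). Multifrequency news and stock returns. *Journal of Financial Economics* 86.

Chahrour, R., and K. Jurado (2018). News or noise? The missing link. *American Economic Review* 108.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32.

David, A. (1997). Fluctuating confidence in stock markets: Implications for returns and volatility. *Journal of Financial and Quantitative Analysis* 32.

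Forneron, J.-J. (2023). A sieve-SMM estimator for dynamic models. *Econometrica* 91.

Gassiat, E., A. Cleynen, and S. Robin (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing* 26.

Henkin, G., and A. Shananin (1990). Bernstein theorems and Radon transform: Application to the theory of production functions. *Translations of Mathematical Monographs* 81.

Hu, Y., and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Krishnamurthy, V., and M. Rangaswamy (2019). How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems. arXiv:1905.07230.

Libgober, J. (2021). Identifying wisdom (of the crowd): A regression approach. arXiv:2105.07097.

Lu, J. (2016). Random choice and private information. *Econometrica* 84.

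Mattila, R., C. Rojas, V. Krishnamurthy, and B. Wahlberg (2020). Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems. arXiv:2001.11809.

Milgrom, P. (1981). Good news and bad news: Representation theorems and applications. *Bell Journal of Economics* 12.

Newey, W., and J. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Smith, L., and P. Sørensen (2000). Pathological outcomes of observational learning. *Econometrica* 68.

Veronesi, P. (2000). How does information quality affect stock returns? *Journal of Finance* 55.
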